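# Additive Forward Regression: Counterexamples and a Short Proof for a Penalized Version

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Chen (2009) state that additive forward regression, with splines truncated at $n^{1/4}$, has squared error $O_P(\sqrt{\log n/n})$ after $(n/\log n)^{1/2}$ steps and is variable selection consistent. We show that both claims are false as stated. We then prove a corrected theorem for an algorithm with two changes: its linear spline smoother has a roughness penalty, and a variable may be selected repeatedly. Suppose the dimension is polynomial in $n$ and the second-order Sobolev norms of the components have a bounded sum. Then this algorithm attains the stated rate, with the stated truncation and number of steps, for every covariate distribution on the unit cube. With a stopping rule it is also selection consistent at the stated signal strength, provided the design satisfies a coherence condition and the relevant covariates have densities bounded above and below. The proof uses one greedy recursion and scalar tail bounds, and needs no covering numbers.

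## 1 Introduction

Additive models are a standard tool for regression with many covariates. Sparse additive models can be fitted by *convex regularization*, as in COSSO [8] and SpAM [12], or by *greedy pursuit*, as in boosting with componentwise splines [3] and the additive forward regression (AFR) of Liu and Chen [9].

Theorem 1 of [9] asserts a convergence rate and selection consistency for AFR. Its proof is a sketch, which refers to Barron et al. [2] and to covering numbers of spline spaces. In [2], each step adds one function, and the choice $k=(n/\log n)^{1/2}$ balances an approximation error $1/k$ against an estimation error $k\log n/n$. A step of AFR adds $n^{1/4}$ functions, so this balance is lost. The theorem is in fact false, and we therefore cannot prove it as printed.

Several greedy methods are close to the repair we propose. Lozano et al. [10] study group orthogonal matching pursuit. Sindhwani and Lozano [15] combine it with kernel norm regularization, and theirs is the closest algorithm we know. Sancetta [13] obtains the rate $\sqrt{\log p/n}$ for greedy linear prediction, and in [14] fits additive kernel models by a Frank–Wolfe algorithm with a prescribed bound on the sum of norms. Our argument also borrows known ideas. Lemma 1 adapts the proof of Theorem 2.3 of [2], which builds on [4]. That a weighted quadratic penalty controls a sum of norms is familiar from [8, 11]. We compare empirical and population norms through $\ell_1$ norms as in [6], and the selection argument follows Tropp [16].

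This paper makes three contributions. (i) For a penalized AFR with repeated selection, we give a short proof of the rate claimed in [9], with no condition on the covariate distribution. (ii) For the same algorithm with a stopping rule, we prove selection consistency under density and coherence conditions that do not appear in [9]. (iii) We give counterexamples showing that neither change to the algorithm suffices alone, and that no method can select consistently without some design condition.

Section 2 sets up the problem and Section 3 describes the algorithm. Section 4 states and proves the corrected theorem. Section 5 contains the counterexamples, and Section 6 concludes.

## 2 Sparse Additive Models in High Dimensions

We observe $n$ independent copies of $(X,Y)$, where $X\in[0,1]^p$ and

$$Y=m(X)+\epsilon,\qquad m(x)=\alpha+\sum_{j=1}^p m_j(x_j),\qquad \mathbf E\,m_j(X_j)=0 .$$

The noise $\epsilon\sim N(0,\sigma^2)$ is independent of $X$. Let $S=\{j:m_j\ne0\}$ and $r=|S|$. With $\|g\|_W^2=\int_0^1(g^2+g'^2+g''^2)$, we assume

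$$p=O(n^\xi),\qquad \sum_{j=1}^p\|m_j\|_W\le L. \tag{1}$$

The second condition holds when a bounded number of relevant components lie in a fixed Sobolev ball, which is how we read [9]. The positive constants $\sigma,\xi,L$ are fixed, while $m$ and the law $P_X$ may depend on $n$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(P_X)$. Their empirical versions are $\langle f,g\rangle_n=n^{-1}\sum_i f(X^i)g(X^i)$ and $\|\cdot\|_n$, which we also apply to vectors such as $Y$ and $\epsilon$. Put

$$\delta=\sqrt{\log n/n},\qquad K=\lfloor1/\delta\rfloor,\qquad d=\lceil n^{1/4}\rceil .$$

Let $V$ be the space of continuous piecewise linear functions on $[0,1]$ with knots $0,1/d,\dots,1$. Let $J(g)=(\int_0^1g'^2)^{1/2}$. By Cauchy–Schwarz, the total variation of $g$ is at most $J(g)$.

Let $h_j\in V$ interpolate $m_j$ at the knots, and set $h=\alpha+\sum_jh_j$ and $b=m-h$. Jensen's inequality gives $J(h_j)\le J(m_j)$. On each knot interval $I$, Rolle's theorem gives $|m_j-h_j|\le d^{-1}\int_I|m_j''|\le d^{-3/2}(\int_I m_j''^2)^{1/2}$. Hence

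$$\sum_jJ(h_j)\le L,\qquad \|b\|_\infty\le\sum_j\|m_j-h_j\|_\infty\le Ln^{-3/8},\qquad \int_0^1(m_j-h_j)^2\le\frac{\|m_j\|_W^2}{n}. \tag{2}$$

In this notation, Theorem 1 of [9] claims that after $K$ steps of AFR, $\|m-\widehat m\|^2=O_P(\delta)$. It also claims that $\mathbf P(\widehat S=S)\to1$ if $\min_{j\in S}\|m_j\|=\Omega(\delta^{1/2})$, where $\widehat S$ indexes the nonzero components of $\widehat m$.

## 3 Penalized Additive Forward Regression

For a vector $R$, let $\mathcal S_jR$ be the fit $g(X_j)$ that minimizes $\|R-g(X_j)\|_n^2+J(g)^2$ over $g\in V$. Given a list $j_1,\dots,j_k$, possibly with repetitions, define

$$F_k=\min_{c\in\mathbf R,\ g_1,\dots,g_k\in V}\ \Big\|Y-c-\sum_{t=1}^kg_t(X_{j_t})\Big\|_n^2+\sum_{t=1}^kJ(g_t)^2. \tag{3}$$

We center each $g_t$ to have empirical mean zero. The criterion is then strictly convex, and backfitting with $\mathcal S_{j_1},\dots,\mathcal S_{j_k}$ is the Gauss–Seidel iteration for its minimizer. Write $\widehat m^{(k)}$ for the fitted function, $R^{(k)}$ for its residual vector, and $Q_k=\sum_tJ(g_t)^2$ for its penalty. Its $j$th component is $\widehat m_j=\sum_{t:j_t=j}g_t$.

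> **Input:** the data and a tolerance $\eta>0$
>
> Start from the empty list, so that $\widehat m^{(0)}$ is the mean of $Y$.
>
> **For** $k=0,1,\dots,K-1$:
>
> 1. Choose $j_{k+1}\in\{1,\dots,p\}$ to maximize the score $\langle\mathcal S_jR^{(k)},R^{(k)}\rangle_n$.
> 2. Compute $\widehat m^{(k+1)}$ from (3) by backfitting.
> 3. If $F_k-F_{k+1}\le\eta$, stop and output $\widehat m^{(k)}$.
>
> If the loop finishes, output $\widehat m^{(K)}$.

Figure 1: PENALIZED ADDITIVE FORWARD REGRESSION

If $J$ is deleted, $\mathcal S_j$ becomes a projection and we recover the regression spline AFR of [9]. Repetition is then pointless, because a selected variable has score zero. With the penalty, selecting a variable again relaxes its smoothing.

## 4 Theoretical Properties

The rate requires only (1). For variable selection we need two more conditions. Define the seminorms

$$\rho_j(f)=\max\{\operatorname{Cov}(f(X),g(X_j)):g\in V,\ J(g)\le1\}.$$

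**(B1)** For $l\in S$, the variable $X_l$ has a density between $c_0$ and $1/c_0$ on $[0,1]$, with $c_0>0$ fixed.

**(B2)** For $l\in S$, $j\ne l$ and $g\in V$, we have $\rho_j(g(X_l))\le\rho_l(g(X_l))/(4r)$.

The coherence condition (B2) holds for pairwise independent covariates. It also allows dependence: for example, the coordinates may all equal one uniform variable with probability $1/(4r)$, and be independent uniforms otherwise.

**Theorem 1.** *Assume (1), and consider the algorithm of Figure 1.*

*(a) For any distribution of $X$ on $[0,1]^p$, the fit $\widehat m=\widehat m^{(K)}$ after exactly $K$ steps satisfies*

$$\|m-\widehat m\|^2=O_P\Big(\sqrt{\frac{\log n}{n}}\Big).$$

*So does the output with tolerance $\eta=A\delta^2$, for any fixed $A>0$.*

*(b) Assume also (B1), (B2) and $\min_{j\in S}\|m_j\|/\delta^{2/3}\to\infty$. There is a constant $A_0=A_0(L,\sigma,\xi)$ such that, for fixed $A\ge A_0$, the output with tolerance $\eta=A\delta^2$ satisfies $\mathbf P(\widehat S=S)\to1$.*

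The signal condition in (b) is weaker than the condition $\Omega(\delta^{1/2})$ of [9]. The proof rests on one observation: the penalty keeps $\sum_jJ(\widehat m_j)$ bounded along the whole path. Scalar tail bounds then control all the random terms.

Below, $n$ is large and $C_0,C_1,\dots$ depend only on $L,\sigma,\xi$. At step $k$ we abbreviate $R=R^{(k)}$ and put

$$a_k=F_k-\|Y-h\|_n^2,\qquad \gamma_j=\max\{\langle R,g(X_j)\rangle_n:g\in V,\ J(g)\le1\},\qquad\gamma=\max_j\gamma_j .$$

### 4.1 The greedy step

**Lemma 1.** *For any data and any $k\ge0$,*

$$\gamma^2/2\le F_k-F_{k+1}\le\gamma_{j_{k+1}}^2,\qquad a_k\le2L\gamma,\qquad ka_k\le8L^2 .$$

**Proof.** The normal equations of (3) are

$$\langle R,1\rangle_n=0,\qquad\langle R,g(X_{j_t})\rangle_n=\int_0^1g_t'g'\quad(g\in V,\ t\le k).$$

The score of $j$ equals the maximum over $g\in V$ of

$$2\langle R,g(X_j)\rangle_n-\|g(X_j)\|_n^2-J(g)^2,$$

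and this expression is the decrease in the criterion when $g$ is appended to the current fit. Let $g^*$ attain $\gamma_j$, with $g^*(0)=0$, so that $\|g^*\|_\infty\le1$. Taking $g=\gamma_jg^*/2$ shows that the score of $j$ is at least $\gamma_j^2/2$. Hence $F_k-F_{k+1}\ge\gamma^2/2$.

Conversely, append $g(X_j)$ and perturb $c,g_1,\dots,g_k$ arbitrarily. By the normal equations, the terms linear in the perturbation of $c,g_1,\dots,g_k$ cancel. The criterion therefore falls by at most $2\langle R,g(X_j)\rangle_n-J(g)^2\le\gamma_j^2$.

The normal equations also give $Q_k=\langle R,\widehat m^{(k)}\rangle_n$, so $F_k=\langle R,Y\rangle_n$. By (2),

$$2F_k=2\langle R,Y-h\rangle_n+2\langle R,h\rangle_n\le F_k+\|Y-h\|_n^2+2L\gamma .$$

Thus $a_k\le2L\gamma$. Finally, suppose $a_k>0$. For $i<k$ we have $a_i\ge a_{i+1}>0$ and $a_i-a_{i+1}\ge a_i^2/(8L^2)$. So $1/a_{i+1}-1/a_i\ge1/(8L^2)$, and summing gives $ka_k\le8L^2$. ∎

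### 4.2 Proof of Theorem 1(a)

Consider the $pd+1$ functions consisting of the constant $1$ and the ramps $\min\{1,(dx_j-v+1)_+\}$, for $j\le p$ and $1\le v\le d$. All take values in $[0,1]$. An additive spline $f=c+\sum_jf_j(x_j)$, with $f_j\in V$, is a combination of them. Its coefficients are $f(0)$ and the increments of the $f_j$ between knots. Their $\ell_1$ norm $N(f)$ therefore satisfies

$$N(f)\le|f(0)|+\sum_jJ(f_j)\le|\langle f,1\rangle_n|+2\sum_jJ(f_j). \tag{4}$$

Let $\tau=C_0\delta$. Let $\mathcal E$ be the event that $|\langle\epsilon,u\rangle_n|\le\tau$ and $|\langle u,\tilde u\rangle_n-\langle u,\tilde u\rangle|\le\tau$ for all $u,\tilde u$ among these $pd+1$ functions. The Gaussian tail bound and Hoeffding's inequality give

$$\mathbf P(\mathcal E^c)\le2(pd+1)e^{-n\tau^2/(2\sigma^2)}+2(pd+1)^2e^{-2n\tau^2},$$

which tends to zero for $C_0$ large. On $\mathcal E$, by linearity, all additive splines $f,\tilde f$ satisfy

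$$|\langle\epsilon,f\rangle_n|\le\tau N(f),\qquad|\langle f,\tilde f\rangle_n-\langle f,\tilde f\rangle|\le\tau N(f)N(\tilde f). \tag{5}$$

Work on $\mathcal E$, fix $k\le K$, and let $e=\widehat m^{(k)}-h$. The residual $R=\epsilon+b-e$ has mean zero, so $|\langle e,1\rangle_n|\le\tau+\|b\|_\infty\le1$. By Cauchy–Schwarz, $\sum_tJ(g_t)\le\sqrt{kQ_k}$. So (4) gives

$$N(e)\le1+2L+2\sqrt{kQ_k}. \tag{6}$$

Expanding the definition of $a_k$, and using (5), (6) and $2xy\le2x^2+y^2/2$, we get

$$\begin{aligned}\|e\|_n^2+Q_k&=a_k+2\langle b,e\rangle_n+2\langle\epsilon,e\rangle_n\\&\le a_k+2\|b\|_\infty^2+\tfrac12\|e\|_n^2+2\tau(1+2L)+8k\tau^2+\tfrac12Q_k .\end{aligned}$$

Since $k\delta\le1$ and $\|b\|_\infty^2\le\delta$, it follows that

$$\|e\|_n^2+Q_k\le2(a_k+C_1\delta). \tag{7}$$

Multiplying by $k$ and applying Lemma 1 gives $kQ_k\le16L^2+2C_1$. Hence $N(e)\le C_2$ by (6). Now (5) and (7) yield

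$$\|m-\widehat m^{(k)}\|^2\le2\|e\|_n^2+2\tau C_2^2+2\|b\|_\infty^2\le4a_k+C_3\delta .$$

If $k=K$, Lemma 1 gives $a_k\le8L^2/K\le16L^2\delta$. If the algorithm stops at $k<K$, it gives $a_k\le2L\sqrt{2\eta}=2L\sqrt{2A}\,\delta$. ∎

### 4.3 Proof of Theorem 1(b)

By (2) and (B1), $\mathbf E\|b\|_n^2\le L^2/(c_0n)=o(\delta^2)$. By Markov's inequality, we may therefore work on $\mathcal E\cap\{\|b\|_n\le\delta\}$.

Let $g\in V$ with $J(g)\le1$, and put $\bar g=g(x_j)-\mathbf Eg(X_j)$. Then $\|\bar g\|_\infty\le1$ and $N(\bar g)\le2$. By (5), the quantity $\langle R,g(X_j)\rangle_n=\langle\epsilon+b-e,\bar g\rangle_n$ is within $2\tau+\delta+2\tau C_2=:C_4\delta$ of $-\langle e,\bar g\rangle$. Hence $|\gamma_j-\rho_j(e)|\le C_4\delta$ for all $j$ and all $k\le K$.

Suppose $j_1,\dots,j_k\in S$. Then $e$ is a constant plus $\sum_{l\in S}e_l$, where $e_l=\widehat m_l-h_l$. Put $\theta=\max_{l\in S}\rho_l(e_l)$. The triangle inequality and (B2) give

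$$\gamma\ge\tfrac34\theta-C_4\delta,\qquad\gamma_j\le\tfrac14\theta+C_4\delta\quad(j\notin S). \tag{8}$$

Take $A_0=\max\{16C_4^2,\ 3(32L^2+C_1)\}$.

*No irrelevant variable enters.* Suppose $j_{k+1}\notin S$. Lemma 1 gives $\gamma\le2\gamma_{j_{k+1}}$, so (8) forces $\theta\le12C_4\delta$. Then $F_k-F_{k+1}\le\gamma_{j_{k+1}}^2\le16C_4^2\delta^2\le\eta$, and the algorithm outputs $\widehat m^{(k)}$. By induction, $\widehat S\subset S$.

*The stopping test is triggered.* Otherwise each of the last $\lfloor K/2\rfloor\ge1/(3\delta)$ steps lowers $F_k$ by more than $A\delta^2$. By (7), $a_K\ge-C_1\delta$. Lemma 1 then gives

$$A\delta/3<a_{\lceil K/2\rceil}-a_K\le(32L^2+C_1)\delta,$$

contradicting $A\ge A_0$.

*No relevant variable is missed.* At the output we now have $\gamma\le\sqrt{2A}\,\delta$, so $\theta=O(\delta)$ by (8). Suppose $\widehat m_l=0$ for some $l\in S$. Then $\theta\ge\operatorname{Var}(h_l(X_l))/J(h_l)$. By (2), the standard deviation of $h_l(X_l)$ is at least $\|m_l\|-Ln^{-3/8}\ge\|m_l\|/2$.

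We use the Sobolev interpolation inequality [1, Theorem 5.2]: for an absolute constant $C$, every $g$ with $\|g\|_W<\infty$ satisfies $J(g)^2\le C\|g\|_W(\int_0^1g^2)^{1/2}$. With (B1), it gives $J(h_l)^2\le J(m_l)^2\le CLc_0^{-1/2}\|m_l\|$. So $\theta$ is at least a constant times $\|m_l\|^{3/2}$. Then $\theta/\delta\to\infty$, a contradiction. ∎

## 5 Counterexamples

In this section, "the original AFR" means the algorithm of [9], which never selects a variable twice. We write $c$ for positive constants that do not depend on $n$.

### 5.1 The stated number of steps

A *linear smoother* is one whose fit is linear in the responses, given the design. We take backfitting to start from zero and cycle in a fixed order, so that it is also linear on any given set of variables.

**Proposition 1.** *Let $p=K$, let $X$ be uniform on $[0,1]^p$, and run the original AFR for $K$ steps.*

*(i) With regression splines from $V$, and for every $m$, we have $\|m-\widehat m\|^2\ge cn^{-1/4}(\log n)^{-1/2}$ with probability at least $1/48-o(1)$. Moreover, $\mathbf P(\widehat S=\{1,\dots,p\})\to1$.*

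*(ii) With any linear smoothers, there is an $m$, depending on $n$ and satisfying (1) with $r=1$, such that $\|m-\widehat m\|^2\ge c(n\log n)^{-2/5}$ with probability at least $1/48$.*

Both lower bounds are of larger order than $\delta$. Part (i) refutes both claims of [9], already for $m(x)=x_1$. Part (ii) shows that no other penalty, spline degree or truncation rescues the rate at $K$ steps. Its proof is a version of the classical argument against linear estimators [5, 7].

**Proof.** All variables are selected. So, given the design, $\widehat m=TY$ for a linear map $T:\mathbf R^n\to L_2(P_X)$, and we can write $\widehat m-m=B+T\epsilon$ with a bias $B$. Let $\|T\|_F$ be the Hilbert–Schmidt norm.

The Gaussian quadratic form $Z=\|T\epsilon\|^2$ has $\mathbf EZ=\sigma^2\|T\|_F^2$ and $\mathbf EZ^2\le3(\mathbf EZ)^2$. The Paley–Zygmund inequality gives $\mathbf P(Z\ge\mathbf EZ/2)\ge1/12$. Replacing $\epsilon$ by $-\epsilon$ preserves $Z$ and changes the sign of $\langle B,T\epsilon\rangle$. So, with conditional probability at least $1/24$,

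$$\|\widehat m-m\|^2\ge\|B\|^2+\sigma^2\|T\|_F^2/2. \tag{9}$$

(i) The additive splines form a space of dimension $D=Kd+1$. Let $\Psi$ be the $n\times D$ matrix of sample values of an orthonormal basis. A nonzero additive spline is either constant or has a component that is strictly monotone on some knot interval, so it is nonzero at $X$ with probability at least $1/d$. Until the rank reaches $D$, each new row therefore raises it with probability at least $1/d$. The expected number of rows needed is at most $Dd=o(n)$, so $\Psi$ has rank $D$ with probability tending to one.

On that event the fitted coefficients form a nondegenerate Gaussian vector, so every component is nonzero almost surely. Also,

$$\|T\|_F^2=\operatorname{tr}(\Psi^T\Psi)^{-1}\ge D^2/\operatorname{tr}(\Psi^T\Psi).$$

By Markov's inequality, $\operatorname{tr}(\Psi^T\Psi)\le2nD$ with probability at least $1/2$. Then (9) gives the lower bound $\sigma^2D/(4n)$.

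(ii) Let $q=\lceil(n/K)^{1/5}\rceil$. Consider the $Kq$ orthonormal functions $\psi=\sqrt2\cos(\pi vx_j)$, for $j\le K$ and $1\le v\le q$. Each $m=\beta\psi$ satisfies (1) if $\beta=cq^{-2}$ with $c$ small.

If $\|T\|_F^2\ge Kq/(16n)$, the right side of (9) is at least $\sigma^2Kq/(32n)$. Otherwise, by Bessel's inequality, at least half of the $\psi$ have $\|T^*\psi\|_2^2\le1/(8n)$. The vector of sample values of $\psi$ has squared length at most $2n$. So for these $\psi$ we get $\langle B,\psi\rangle\le-\beta/2$, and hence $\|B\|^2\ge\beta^2/4$.

Both $Kq/n$ and $\beta^2$ have order $(n\log n)^{-2/5}$. Averaging over the design and over $\psi$ yields one $\psi$ for which the bound holds with probability at least $1/48$. ∎

### 5.2 Arbitrary stopping rules

One might hope to repair the regression spline algorithm by stopping it earlier. The next example rules this out. It is a statistical analogue of the slow two-term example of DeVore and Temlyakov [4].

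**Proposition 2.** *Let $m(x)=x_1+x_2$. There are designs with $p\le n$ such that, with probability tending to one, every iterate of the original AFR with regression splines from $V$ has squared error at least $cn^{-3/8}/\log^2n$. This holds in both $\|\cdot\|$ and $\|\cdot\|_n$.*

**Proof.** Let $w=\log^2n$, $M=\lfloor n^{3/8}/w\rfloor$ and $p=M+3$. The design has two kinds of points, and all unspecified coordinates are zero.

- For $1\le l\le M$ and $1\le v\le d$, there is a *rare* point of mass $w/n$ with $X_1=X_2=1$ and $X_{3+l}=v/d$. The $d$ rare points with index $l$ form *block* $l$. The total rare mass is $\kappa=Mdw/n\asymp n^{-3/8}$.
- Four *common* points share the remaining mass equally. They have $(X_1,X_2)\in\{0,1\}^2$ and $X_3=(X_1+X_2)/2$.

The space $V$ interpolates arbitrary values on the support of each coordinate. Let $n_{lv}$ and $\bar\epsilon_{lv}$ be the count and mean noise at a rare point, and let $n_l=\sum_vn_{lv}$. Binomial, Gaussian and $\chi_d^2$ tail bounds, with a union bound, show that with probability tending to one, for all $l$ and $v$,

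$$\frac w2\le n_{lv}\le2w,\qquad\Big|\sum_vn_{lv}\bar\epsilon_{lv}\Big|\le\frac{n_l}2,\qquad\sum_vn_{lv}\bar\epsilon_{lv}^2\ge\frac{\sigma^2d}2. \tag{10}$$

At the first step, the scores of $X_1,X_2,X_3$ converge in probability to $1/4,1/4,1/2$. Every other score is at most $2n^{-1}\sum_{i\text{ rare}}R_i^2=o_P(1)$. So $X_3$ is selected.

Now suppose that $X_3$ and some block variables have been selected. The fit is the mean of $Y$ on each of the following cells: each point of a selected block, the set $\{X_3=1\}$, the set $\{X_3=1/2\}$, and the remainder. The remainder consists of the common point with $X_1=X_2=0$ and the unselected blocks. By (10), its mean is $\mu=O_P(\kappa+n^{-1/2})$, uniformly over the selected set. So we may assume $|\mu|\le1/2$.

The residuals on an unselected block $l$ then sum to between $n_l$ and $3n_l$. Projecting onto the indicator of this block shows that $X_{3+l}$ has score at least $n_l/n\ge\frac12n^{-3/4}\log^2n$.

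The score of the binary variable $X_1$ is $\langle R,X_1\rangle_n^2$ divided by its sample variance, which tends to $1/4$. Only two terms contribute to $\langle R,X_1\rangle_n$. The unselected blocks give $O(\kappa)$, and the common point with $(X_1,X_2)=(1,0)$ gives $O_P(n^{-1/2})$. This score is thus $O_P(n^{-3/4})$, uniformly over the selected set, and so is that of $X_2$. Hence all $M$ block variables are selected before $X_1$ or $X_2$.

At every step $k\ge1$, each block now contributes at least $cd/n$ to both squared norms. On an unselected block, the fit is $\mu$ while $m=2$. On a selected block, the fit at each point is $2+\bar\epsilon_{lv}$, and (10) applies. The total is at least $cMd/n$. At $k=0$ the error tends to $1/2$. ∎

**Remark.** The exponent $3/8$ is sharp in the empirical norm. For the regression spline algorithm, the proof of $ka_k\le8L^2$ in Lemma 1 applies with $Q_k=0$. The function $e=\widehat m^{(k)}-h$ lies in one of at most $p^k$ subspaces, each of dimension at most $kd+2$ and determined by $h$ and the design. Let $z$ be the largest empirical norm of the projection of $\epsilon$ onto one of them. A $\chi^2$ union bound gives $z^2=O_P(k(d+\log p)/n)$. Since $\|e\|_n^2=a_k+2\langle\epsilon+b,e\rangle_n$, we have $\|e\|_n^2\le2a_k+4(z+\|b\|_\infty)^2$. Under (1), taking $k=\lfloor n^{3/8}\rfloor$ gives $\|m-\widehat m^{(k)}\|_n^2=O_P(n^{-3/8})$.

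### 5.3 Variable selection

Let $X_1=X_2$ be uniform on $[0,1]$. The models $m(x)=x_1$ and $m(x)=x_2$ satisfy (1) and the signal condition of [9]. They generate the same distribution of data but have different sets $S$. No procedure can select consistently in both, so Theorem 1(b) needs some condition on the design.

## 6 Conclusions and Discussions

The theorem of [9] fails because each unpenalized step spends $n^{1/4}$ degrees of freedom. With a roughness penalty and repeated selection, its estimation claim holds under (1) with the original truncation, number of steps and rate. The same penalty shortens the analysis, because it bounds the total variation of the fitted components.

Our result falls short of the printed statement in two respects. It concerns a modified algorithm, and its selection claim needs a stopping rule together with (B1) and (B2). Section 5 shows that some change to the algorithm and some design condition are unavoidable. We do not claim that (B1) and (B2) are the weakest such conditions.
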